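# Sparse Maximum Flows from Maximum Adjacency Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract** Nagamochi, Ishii and Ibaraki build a maximum flow between the last two vertices of a maximum adjacency ordering from at most $m$ paths, in an undirected graph with $n$ vertices and $m$ edges. We ask how many edges and paths such a flow really needs. If the edge weights lie in $[1,W]$, then $(n-1)(3+2\ln W)$ edges suffice, whereas other pairs of vertices can need $\Omega(n^2)$ edges already for $W\le n$. The constant 2 is best possible: the worst case is $(2+o(1))\,n\ln W$ when $W\to\infty$ and $\ln W=o(n)$. For unrestricted weights and $0<\varepsilon\le1/2$, a fraction $1-\varepsilon$ of the maximum value needs $\Theta(n\min\{n,\log(n/\varepsilon)\})$ edges in the worst case. Given the ordering and linear-time preprocessing, a maximum flow for weights in $[1,W]$ is found in $O(n\log(2W)\log n)$ time.

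**Key words:** maximum flow, maximum adjacency ordering, sparse flow, path decomposition, edge-connectivity.

# 1 Introduction

Throughout, $G=(V,E,c)$ is an undirected graph with $n$ vertices, $m$ edges and positive real edge weights $c$. It has no loops or parallel edges, and need not be connected. We put $c(u,v)=0$ if $u$ and $v$ are not adjacent. An arithmetic operation takes unit time, and $\log$ means $\log_2$.

A *flow* of value $\varphi$ from $t$ to $s$ is a function $f$ with $f(u,v)=-f(v,u)$ and $|f(u,v)|\le c(u,v)$, whose net outflow $\sum_v f(u,v)$ is $\varphi$ at $u=t$, is $-\varphi$ at $u=s$, and is $0$ elsewhere. It *uses* the edges on which it is nonzero. The largest value of such a flow is denoted by $\lambda(s,t)$. A *path packing* is a set of paths between $s$ and $t$ with positive values, such that the paths through each edge $e$ have total value at most $c(e)$. A flow that uses $N$ edges yields a path packing of the same total value with at most $N$ paths [3].

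For an ordering $v_1,\dots,v_n$ of $V$, write $c(j,i)=c(v_j,v_i)$ and $r_i=\sum_{j<i}c(j,i)$. The ordering is a *maximum adjacency (MA) ordering* if

$$\sum_{j<k}c(j,i)\le r_k\qquad\text{for all }k\le i. \tag{1}$$

The minimum cut algorithm of Nagamochi and Ibaraki rests on the following fact.

**Lemma 1** [9, 12] *Every MA-ordering satisfies $\lambda(v_{n-1},v_n)=r_n$.* □

Nagamochi, Ishii and Ibaraki [10] proved this lemma by constructing the flow, with at most $m$ augmentations and in $O(m\log n)$ time. Arikati and Mehlhorn [1] obtained linear time. Chekuri and Xu [2] gave a counterpart for hypergraphs, and Xu [13] represented all minimum cuts between the last two elements for symmetric submodular functions.

This paper concerns the size of the flow. If all weights are 1, the flow can be taken to consist of internally disjoint paths [4, 6, 8], so it uses $O(n)$ edges. Preißer and Schmidt [11] find such paths in linear time. For integer weights at most $W$, the mixed connectivity results of Nagamochi [8] allow each inner vertex to carry at most $W$ units, which gives $O(nW)$ edges. We know of no earlier bound that is $o(n^2)$ for $W=n$.

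Equality of connectivity and degree does not by itself give a sparse flow. Take $K_{p,p}$ with unit weights, and join $s$ to one side and $t$ to the other by edges of weight $p$. Then $\lambda(s,t)=p^2$ is the weighted degree of both $s$ and $t$, but every flow of value $\varphi$ uses at least $\varphi$ edges. Even for the last two vertices of an MA-ordering, the flow constructed in [10] can use $\Omega(n^2)$ edges with $W\le n^2$ (Remark 1). We show that a much sparser flow then exists, and determine its size in the worst case.

Let $\Phi(n,W)$ be the least $N$ such that, for every $n$-vertex graph with weights in $[1,W]$ and every MA-ordering of it, some maximum flow between $v_{n-1}$ and $v_n$ uses at most $N$ edges. Define $\Pi(n,W)$ in the same way, counting the paths in a path packing of value $r_n$.

**Theorem 1** *Let $n\ge3$ and $W\ge2$.*

(i) *$\Phi(n,W)\le(n-1)(3+2\ln W)$.*

(ii) *If $W\to\infty$ and $\ln W=o(n)$, then $\Phi(n,W)=(2+o(1))\,n\ln W$.*

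(iii) *Both $\Phi(n,W)$ and $\Pi(n,W)$ are $\Theta(n\min\{n,\log W\})$.*

*The lower bounds hold with integer weights.*

Let $\Psi(n,\varepsilon)$ be defined like $\Phi(n,W)$, but for unrestricted weights and flows of value at least $(1-\varepsilon)r_n$.

**Theorem 2** *For $n\ge3$ and $0<\varepsilon\le1/2$, we have $\Psi(n,\varepsilon)=\Theta(n\min\{n,\log(n/\varepsilon)\})$.*

Our construction sweeps the ordering backwards while growing the flow from both terminals. Preißer and Schmidt [11] use a sweep of this kind in unweighted graphs, where a path must avoid occupied vertices. With weights, we let a vertex accept flow over an edge only if that edge outweighs all the flow that the vertex already holds from the same terminal. The amount held then grows geometrically, which accounts for the logarithm. Sections 2 and 3 prove the upper and lower bounds, and Section 4 gives the algorithm.

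# 2 A Proof of the Upper Bounds

Fix an MA-ordering and identify $v_i$ with $i$. For $a<b$, put $\rho(a,b)=\min_{a<k\le b}r_k$. Since $\rho(n-1,n)=r_n$, and no flow from $v_n$ has value above $r_n$, the next lemma implies Lemma 1. Together with $m<n^2$, it also implies all the upper bounds in Theorems 1 and 2.

**Lemma 2** *Let $a<b$ and $0<\tau\le\rho(a,b)$.*

(i) *If the weights lie in $[1,W]$, some flow of value $\tau$ from $b$ to $a$ uses at most $(n-1)(3+2\ln W)$ edges.*

(ii) *For any weights and $0<\varepsilon<1$, some flow of value $(1-\varepsilon)\tau$ from $b$ to $a$ uses at most $(n-1)(5+2\log(n/\varepsilon))$ edges.*

We treat both cases together. In case (i), put $\varphi=\tau$ and $\eta=0$. In case (ii), put $\varphi=(1-\varepsilon)\tau$ and $\eta=\varepsilon\tau/n$. Define

$$\beta_k=\max\{r_k-k\eta,\,0\}.$$

In both cases $\beta_1=0$, and $\varphi\le\beta_k$ for $a<k\le b$. For a vector $x$, write $x[k,i)=\sum_{k\le j<i}x_j$.

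We maintain an antisymmetric function $f$ and two nonnegative vectors $x^+$ and $x^-$. The vector $x^+$ records where the supply from $b$ currently lies, and $x^-$ does the same for the demand of $a$. Initially $f=0$ and $x^+_b=x^-_a=\varphi$, and all other entries are zero. There are two operations.

- To *cancel* at $i$, subtract $\min\{x_i^+,x_i^-\}$ from both $x_i^+$ and $x_i^-$.
- To *push* an amount $\alpha$ of sign $\sigma\in\{+,-\}$ from $i$ to $j<i$, move $\alpha$ from $x_i^\sigma$ to $x_j^\sigma$. Add $\alpha$ to $f(i,j)$ if $\sigma=+$, and to $f(j,i)$ if $\sigma=-$.

Under these operations, the two vectors keep a common total $M\le\varphi$. Moreover, the net outflow of $f$ at $j$, plus $x_j^+-x_j^-$, never changes. So when both vectors vanish, $f$ has the net outflows of a flow of value $\varphi$ from $b$ to $a$.

The construction runs in stages $i=b,b-1,\dots,1$. When sign $\sigma$ is being pushed in stage $i$, we call an index $j<i$ *open* if

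$$c(j,i)>x^\sigma_j+\eta. \tag{2}$$

**Procedure SWEEP**

**Input:** an MA-ordering of $G$, the parameters $a,b,\varphi,\eta$, and a choice of rule A or rule B.

**Output:** a flow $f$ of value $\varphi$ from $b$ to $a$.

```
1  Initialize f, x^+ and x^-;
2  for i = b, b-1, ..., 1 do
3    Cancel at i;
4    if x^σ_i > 0 for a sign σ then
5      for each neighbor j < i of i, in decreasing order, do
6        if x^σ_i > 0 and j is open then
7          rule A: α := min{x^σ_i, c(j,i)};
8          rule B: α := min{x^σ_i, c(j,i) - x^σ_j};
9          Push α of sign σ from i to j;
10 Output f.
```

We say that the state is *safe for stage $i$* if both vectors vanish at all indices above $i$, and

$$x^\sigma[1,k)\le\beta_k\qquad\text{for all }k\le i\text{ and both signs }\sigma. \tag{3}$$

The initial state is safe for stage $b$.

**Claim 1** *Suppose that stage $i$ starts in a safe state and that $x_i^\sigma>0$ after cancelling. Write $x=x^\sigma$. After any sequence of pushes of sign $\sigma$ from $i$, every $k\le i$ satisfies*

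$$\sum_{k\le j<i}\bigl(c(j,i)-x_j-\eta\bigr)\ \ge\ x_i+x[1,k)-\beta_k. \tag{4}$$

**Proof:** After cancelling, the vector of the opposite sign vanishes at $i$. Applying (3) to that vector with $k=i$ gives $M\le\beta_i$. Since $M>0$, this means $M\le r_i-i\eta$. By (1),

$$\sum_{k\le j<i}\bigl(c(j,i)-\eta\bigr)\ \ge\ (r_i-i\eta)-(r_k-k\eta)\ \ge\ M-\beta_k.$$

Pushes do not change $M$. Subtracting $x[k,i)=M-x_i-x[1,k)$ gives (4). □

**Claim 2** *Under either rule, SWEEP outputs a flow of value $\varphi$ from $b$ to $a$.*

**Proof:** We show that a stage $i$ that starts in a safe state ends with $x_i^+=x_i^-=0$ and with (3) still valid. This is clear if cancelling leaves nothing at $i$. Otherwise let $x$ be as in Claim 1.

As long as $x_i>0$, no index that the loop has passed is open. Indeed, a push to $j$ that does not empty $x_i$ leaves $x_j\ge c(j,i)$, and non-neighbors of $i$ are never open. If $x_i$ were positive at the end of the stage, no index would be open, and (4) with $k=1$ would give $x_i\le0$. Thus $x_i$ is emptied.

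Now fix $k\le i$. If nothing is pushed to an index below $k$, then $x[1,k)$ does not change. Otherwise, just before the first such push, no index in $[k,i)$ is open. At that moment (4) gives $x_i+x[1,k)\le\beta_k$, and later pushes in the stage cannot increase this sum. Hence (3) is preserved.

By induction, both vectors vanish after stage 1. An edge $\{j,i\}$ with $j<i$ receives at most one push, of amount at most $c(j,i)$. So $f$ respects the weights. □

Call a push *full* if its amount equals the weight of its edge. Put

$$q=\begin{cases}2+\log W&\text{in case (i)},\\ 2+\log(n/\varepsilon)&\text{in case (ii)}.\end{cases} \tag{5}$$

**Claim 3** *If pushes are made only to open indices, then each index receives at most $q$ full pushes of each sign.*

**Proof:** Fix $j$ and $\sigma$, and let $c_1,\dots,c_h$ be the amounts of these pushes in order of time. We may assume $h\ge2$. The entry $x_j^\sigma$ does not decrease before stage $j$, so (2) gives $c_g>c_1+\dots+c_{g-1}$ for every $g$. Hence the partial sums at least double, and $c_h>2^{h-2}c_1$.

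In case (i), we have $c_h/c_1\le W$. In case (ii), we have $c_1>\eta$ and $c_h\le\varphi$, so $c_h/c_1\le n/\varepsilon$. □

Under rule A, a push that is not full empties $x_i^\sigma$. There is at most one such push in each stage $i\ge2$. Rule A therefore uses at most $(n-1)(1+2q)$ edges. This proves Lemma 2(ii), and it proves Lemma 2(i) up to a constant factor. For the sharp constant we turn to rule B.

**Claim 4** *In case (i), the flow produced by rule B satisfies*

$$\sum_{e\in E}\frac{|f(e)|}{c(e)}\le2(n-1)(1+\ln W). \tag{6}$$

**Proof:** A push over $e=\{j,i\}$ raises $x_j^\sigma$ from some $\xi$ to some $\xi'\le c(e)\le W$. Since also $c(e)\ge1$,

$$\frac{|f(e)|}{c(e)}=\frac{\xi'-\xi}{c(e)}\le\int_\xi^{\xi'}\frac{dz}{\max\{1,z\}}.$$

For fixed $j$ and $\sigma$, the intervals $(\xi,\xi')$ are disjoint subsets of $[0,W]$. Their integrals sum to at most $1+\ln W$. There are at most $2(n-1)$ choices of $(j,\sigma)$. □

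We finish with the usual cycle cancelling argument. Call an edge *partial* if $0<|f(e)|<c(e)$. If the partial edges contain a cycle, send flow around it until one of its edges ceases to be partial. The left side of (6) is linear in the amount sent, so one of the two directions does not increase it.

Repeating this makes the partial edges a forest, so at most $n-1$ of them remain. Every other edge in use contributes exactly 1 to (6). Thus at most $(n-1)(3+2\ln W)$ edges are used, which completes the proof of Lemma 2.

# 3 A Proof of the Lower Bounds

Take positive integers $p,K,L$ and $w_1>w_2>\dots>w_L$, and put $D=pw_1$. Let $H$ be the graph whose vertices, in order, are

$$u_1,\dots,u_p,\ y_1,z_1,\ y_2,z_2,\ \dots,\ y_L,z_L,$$

and whose edges are as follows:

- $\{u_{j-1},u_j\}$ of weight $D$, for $2\le j\le p$;
- $\{y_{l-1},y_l\}$ and $\{z_{l-1},z_l\}$ of weight $D-pw_l$, for $2\le l\le L$;
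- the *spokes* $\{y_l,u_j\}$ and $\{z_l,u_j\}$ of weight $w_l$, for all $l$ and $j$.

Every vertex except $u_1$ has total weight exactly $D$ to the vertices before it.

Form $G$ from $K$ copies of $H$ by joining every two copies of the same vertex with an edge of weight $D$. Order $G$ copy by copy. To reach exactly $n\ge K(p+2L)$ vertices, put isolated vertices at the front. All weights are integers in $[1,D]$. Thus $K$ increases the number of vertices without increasing the weights.

**Claim 5** *This is an MA-ordering of $G$, and $r_n=KD$.*

**Proof:** Condition (1) is trivial at the isolated vertices. Just before the $k$-th copy begins, every remaining vertex has weight $(k-1)D$ to the vertices already listed. Each later vertex of that copy has weight $kD$ to the listed vertices when its turn comes. While that copy is being listed, no remaining vertex has more than $kD$. □

With the convention $1/w_0=0$, define for $\gamma\ge0$

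$$S(\gamma)=\sum_{l=1}^L\Bigl(\frac1{w_l}-\frac1{w_{l-1}}\Bigr)\max\{Kpw_l-\gamma,\,0\}.$$

**Claim 6** *Between the last two vertices of $G$, every flow of value at least $KD-\gamma$ uses at least $2S(\gamma)$ edges. Every path packing of such a value has at least $S(\gamma)$ paths.*

**Proof:** Consider first a list of positive numbers with the following property:

$$\text{for each }l,\text{ the members that are at most }w_l\text{ sum to at least }Kpw_l-\gamma. \tag{7}$$

Multiply the $l$-th of these sums by $1/w_l-1/w_{l-1}$ and add over $l$. The result is at least $S(\gamma)$. A member $\xi\le w_1$ contributes $\xi/w_l\le1$, where $l$ is the last index with $w_l\ge\xi$. Larger members contribute nothing. So the list has at least $S(\gamma)$ members.

Let $Z_l$ consist of all copies of $z_l,\dots,z_L$. It contains $v_n$ but not $v_{n-1}$. The edges leaving $Z_l$ that are not spokes have total weight $K(D-pw_l)$, also when $l=1$. Hence the spokes leaving $Z_l$ carry at least $Kpw_l-\gamma$ in total, and each has weight at most $w_l$.

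Thus the nonzero amounts $|f(e)|$ on the $z$-spokes satisfy (7). The same holds for the $y$-spokes by symmetry, which proves the first statement. In a path packing, a path through a spoke leaving $Z_l$ has value at most $w_l$. So the values of the paths satisfy (7) as well. □

If $w_{l-1}\ge\theta w_l$ for $2\le l\le L$, where $\theta>1$, then

$$S(0)\ge KpL(1-1/\theta). \tag{8}$$

**Proof of Theorem 1:** Only the lower bounds remain. For (iii), take

$$p=L=\min\{\lfloor n/3\rfloor,\lceil\tfrac12\log W\rceil\},\qquad w_l=2^{L-l},\qquad K=\lfloor n/(3L)\rfloor.$$

Then $D=L2^{L-1}\le2^{2L-2}\le W$ and $K\ge n/(6L)$. By (8), $S(0)\ge nL/12$, and Claim 6 gives both lower bounds.

For (ii), let $\omega=\min\{\ln W,\ n/\ln W\}^{1/3}$, so that $\omega\to\infty$. Take

$$L=\lceil\omega\ln W\rceil,\qquad p=\lceil\omega^2\ln W\rceil,\qquad K=\Bigl\lfloor\frac n{p+2L}\Bigr\rfloor,\qquad\theta=\Bigl(\frac W{pL}\Bigr)^{1/L}.$$

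Since $L=o(p)$ and $p=o(n)$, we have $Kp=(1-o(1))n$. Since $\ln(pL)=O(\ln\ln W)$, we have $L\ln\theta=(1-o(1))\ln W$. In particular $\theta>1$ eventually, and $\theta\to1$.

Put $w_L=1$ and $w_{l-1}=\lceil\theta w_l\rceil$. Then $w_1\le1+\theta+\dots+\theta^{L-1}\le L\theta^L$, so $D\le W$. By Claim 6 and (8), the number of edges used by any maximum flow is at least

$$2KpL(1-1/\theta)=(2-o(1))\,nL\ln\theta=(2-o(1))\,n\ln W.\qquad\square$$

**Proof of Theorem 2:** It suffices to prove the two lower bounds $\Omega(n\min\{n,\log(1/\varepsilon)\})$ and $\Omega(n\log n)$.

For the first, take $K=1$, $p=L=\lfloor n/3\rfloor$, $w_l=2^{L-l}$ and $\gamma=\varepsilon D$. If $l\le\min\{L,\log(1/\varepsilon)\}$, then $pw_l\ge2\gamma$, so the $l$-th term of $S(\gamma)$ is at least $p/4$. Now apply Claim 6.

For the second, let $N=n-1$, and take the complete graph on $\{0,1,\dots,N\}$ in which $\{i,j\}$ has weight $1/|i-j|$. Write $H_k=1+1/2+\dots+1/k$. For $2\le k\le N$, both $0$ and $k$ have weight $H_{k-1}$ to the set $\{1,\dots,k-1\}$, and no other vertex outside this set has more. Hence

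$$1,2,\dots,N-1,0,N$$

is an MA-ordering, with $r_n=H_N$. A flow of value $\varphi$ from $N$ to $0$ satisfies

$$\varphi N=\sum_i i\sum_j f(i,j)=\sum_{i>j}(i-j)f(i,j).$$

Each term on the right is at most 1. So a flow of value at least $r_n/2$ uses at least $NH_N/2$ edges. □

**Remark 1** The procedure of [10] does not attain the bound of Theorem 1. When its flow has reached value $\delta$, it augments along a path in a forest. That forest joins each vertex to the first earlier neighbor at which the running total of its edge weights exceeds $\delta$.

Take the vertices $u_0,\dots,u_p,z_1,\dots,z_p,s,t$ in this order. Give weight $p^2$ to $\{s,u_0\}$ and to each edge of the path $u_0\cdots u_pz_1\cdots z_p$. Join each $z_l$ to $t$ with weight $p$, to each of $u_1,\dots,u_p$ with weight 1, and, if $l\ge2$, to $u_0$ with weight $(l-1)p$. The two weights given to $\{u_p,z_1\}$ are added.

This is an MA-ordering, because $r_k\ge p^2$ for $k\ge2$, while the left side of (1) is at most $p^2$ for $k<i$. At $\delta=(l-1)p+j-1$, the procedure sends one unit along $t,z_l,u_j,u_{j-1},\dots,u_0,s$. It therefore uses all $p^2$ edges $\{z_l,u_j\}$ with $1\le l,j\le p$, although $n=2p+3$ and $W=p^2+1$.

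# 4 Algorithm

The lists of earlier neighbors can be sorted by bucketing in $O(m+n)$ time. SWEEP with rule A then runs in $O(m+n)$ time. On a dense graph, most of this time may be spent on indices that are not open. We now avoid examining them.

We no longer insist on the largest open index, and enforce (3) directly instead. In stage $i$ with sign $\sigma$, define the *slack* $s_k=\beta_k-x^\sigma[1,k)$ for $k\le i$. Note that $s_1=0$.

**Procedure SWEEP on Search Trees**

**Input:** an MA-ordering of $G$ and the parameters $a,b,\varphi,\eta$.

**Output:** a flow of value $\varphi$ from $b$ to $a$, as a list of pushes.

```
1  Initialize x^+ and x^-;
2  for i = b, b-1, ..., 1 do
3    Cancel at i;
4    while x^σ_i > 0 for a sign σ do
5      κ := the largest k ≤ i with s_k = 0;
6      Find an open index j with κ ≤ j < i;
7      α := min{x^σ_i, c(j,i), min{s_k | j < k ≤ i}};
8      Push α of sign σ from i to j.
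```

**Lemma 3** *The procedure outputs a flow of value $\varphi$ after at most $(n-1)(3+2q)$ pushes, where $q$ is given by (5). After $O(m+n)$ preprocessing of the ordered graph, it runs in $O(nq\log n)$ time.*

**Proof:** Suppose that the stage started in a safe state and that (3) holds at line 5. Inequality (4) with $k=\kappa$ gives

$$\sum_{\kappa\le j<i}\bigl(c(j,i)-x_j^\sigma-\eta\bigr)\ge x_i^\sigma>0. \tag{9}$$

So line 6 succeeds. The choice of $\kappa$ makes $\alpha$ positive, and the choice of $\alpha$ preserves (3).

Each push empties $x_i^\sigma$, or is full, or makes $s_k=0$ for some $k$ with $j<k\le i$. In the first case the stage ends. In the second, $j$ is no longer open. In the third, $\kappa>j$ for the rest of the stage. Thus no edge receives two pushes. Every stage terminates, and the output is a flow as in Claim 2.

There are at most $n-1$ pushes of the first kind, and at most $2(n-1)q$ of the second by Claim 3. The sum $x^\sigma[1,k)$ never decreases during the stages $i\ge k$. So each pair $(k,\sigma)$ with $k\ge2$ accounts for at most one push of the third kind. This proves the bound on the number of pushes.

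For the running time, let $\mathcal T$ be a complete binary tree of depth $\lceil\log n\rceil$ whose leaves are the indices. Identify each node with the interval $I$ of leaves below it. For each sign, store at $I$ the two numbers

$$X(I)=\sum_{j\in I}x_j^\sigma,\qquad \mu(I)=\min_{k\in I}\bigl(\beta_k-x^\sigma[\min I,k)\bigr).$$

If $I$ has left and right children $I'$ and $I''$, then $\mu(I)=\min\{\mu(I'),\ \mu(I'')-X(I')\}$. Hence initialization takes $O(n)$ time, and changing one entry of $x^\sigma$ takes $O(\log n)$ time. The least slack in $I$ is $\mu(I)-x^\sigma[1,\min I)$, which is available during a walk from the root. Lines 5 and 7 therefore take $O(\log n)$ time.

In the preprocessing, build for each $i$ a compressed copy $\mathcal T_i$ of $\mathcal T$. Its nodes are the earlier neighbors of $i$ and the least common ancestors of consecutive such neighbors. Each node stores the sum of $c(j,i)$ over its interval. A stack builds $\mathcal T_i$ from the sorted neighbor list in linear time, using constant-time least common ancestor queries [5]. The total time is $O(m+n)$.

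While walking down $\mathcal T$, keep a pointer to the highest node of $\mathcal T_i$ inside the current interval $I$, if there is one. This gives $\sum_{j\in I}(c(j,i)-x_j^\sigma-\eta)$ in constant time per step.

To perform line 6, split $[\kappa,i)$ into $O(\log n)$ nodes of $\mathcal T$ by two walks from the root. By (9), one of these nodes has a positive sum. From it, move repeatedly to a child with a positive sum. This reaches an open index in $O(\log n)$ time. □

**Theorem 3** *Given an MA-ordering, $O(m+n)$ preprocessing suffices to answer the following queries, for any $a<b$ and $0<\tau\le\rho(a,b)$.*

(i) *If the weights lie in $[1,W]$, a flow of value $\tau$ from $v_b$ to $v_a$ that uses $O(n\log(2W))$ edges is found in $O(n\log(2W)\log n)$ time.*

(ii) *For any weights and $0<\varepsilon<1$, a flow of value $(1-\varepsilon)\tau$ from $v_b$ to $v_a$ that uses $O(n\log(n/\varepsilon))$ edges is found in $O(n\log(n/\varepsilon)\log n)$ time.* □

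For polynomially bounded $W$, a query takes $O(n\log^2n)$ time however dense the graph is. Computing the ordering and preprocessing it still require reading all the edges.

**Remark 2** Let $G$ have integer weights and minimum cut value $\lambda\ge1$. The algorithm of [9] contracts the last two vertices of an MA-ordering $n-1$ times. As in [1], one flow of value $\lambda$ per contraction proves that no cut is smaller than $\lambda$. Every full push in such a flow lies in $[1,\lambda]$, so Claim 3 holds with $q=2+\log\lambda$. The whole flow certificate thus has $O(n^2\log(2\lambda))$ entries, in place of $O(nm)$. This concerns only the size of that certificate, since a minimum cut itself can be computed deterministically in near-linear time for polynomially bounded weights [7].

Our lower bounds apply to the pair selected by a given MA-ordering. We leave open whether every weighted graph has some pair of vertices joined by a flow that uses $O(n)$ edges and whose value is the smaller of their two weighted degrees.
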